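# Optimal Designs for Exact Tests of Binary Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much covariate balance an experiment with binary outcomes should have when it is analyzed by an exact randomization test. A design and a test are scored by the expected log e-value, or the expected negative log p-value, that they lose against an oracle. For any design, the loss of the Cochran–Mantel–Haenszel (CMH) test is at most an imbalance term plus the information that the design leaks into the blinded responses. Under a common odds ratio and an unknown smooth baseline on a covariate grid, we find the asymptotic minimax loss over all designs and all exact tests, including its constant. An explicit water-filling design attains it. For small effects this design needs only the unadjusted CMH test. In that regime the loss of blocking is U-shaped in the block size, every blocking design misses the optimum by at least an explicit factor, and complete randomization misses it by an unbounded factor under any covariate adjustment.

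## 1 Introduction

Consider a two-arm experiment on an even number $n$ of subjects, each with $p$ covariates that are recorded in advance. A *design* is a random vector $\mathbf W\in\{-1,+1\}^n$ with $\mathbb E[\mathbf W]=\mathbf 0$, where $+1$ denotes treatment. Its covariance matrix is $\Sigma_W$. Given $\mathbf W$, the responses $Y_i\in\{0,1\}$ are independent, with success probability $p_{T,i}$ under treatment and $p_{C,i}$ under control. A *blocking design* partitions the subjects into $B$ blocks of even sizes and treats a random half of each. Its extremes are the balanced complete randomization design (BCRD, $B=1$) and pairwise matching ($B=n/2$).

Azriel et al. (2026a,b) showed that, under smoothness conditions, suitable blocking with $B\to\infty$ is optimal to first order in this model. Their simulations nevertheless show that the power of the CMH test can peak at an intermediate block size. Azriel et al. (2026b) attribute this U-shape informally to a trade-off between balance and randomness, which enters through the entrywise square $\Sigma_W^{\odot2}$. They ask how the assignment covariance governs this trade-off, and whether an answer would lead to better designs.

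Variance calculations do not settle the question. Pairwise matching has the smallest variance among blocking designs when subjects can be sorted by prognosis (Kapelner et al., 2023). It is minimax rate-optimal for variance over Lipschitz models when $p\ge3$ (Cytrynbaum, 2026). Harshaw et al. (2024) trade balance against worst-case variance, but the experimenter chooses the rate of exchange. As for power, Krieger et al. (2020) analyze equicorrelated allocations, Kallus (2020) caps the probability of each allocation, and Kim and Kim (2026) give conditions for first-order optimality. To our knowledge, the loss that remains beyond first order has not been optimized over all designs and all exact tests.

We carry out this optimization. In the spirit of Bahadur (1967), we score a p-value $P$ by

$$\mathbb E[-\log P]=\int_0^1 \mathbb P(P\le\alpha)\,\frac{d\alpha}{\alpha},$$

which is its power integrated over all levels. Up to a logarithmic term, this is the growth criterion for e-values (Grünwald et al., 2024a), and we state our theorems in that form. The shortfall against an oracle is the *regret*.

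Our main result, Theorem 3, gives the exact asymptotic minimax regret and a design that attains it. Let $2\beta$ be the log odds ratio. When $\beta\to0$ and $\beta n^{1/p}\to\infty$, the designs compare as follows.

| Design | Test | Worst-case regret relative to the optimum |
|---|---|---|
| BCRD | any | at least of order $\beta^{-4/(p+2)}$ |
| Pairwise matching | any | at least of order $(\beta n^{1/p})^{2p/(p+2)}$ |
| Any blocking design | any | at least $\{(p+2)(p+4)/8\}^{2/(p+2)}-o(1)$ |
| Water-filling | CMH | $1+o(1)$ |

Several ingredients are known. Conditional likelihood ratios for two proportions go back to Wald (1947). Hao et al. (2023) and Hao and Grünwald (2024) study their growth as e-values, including gaps of fourth order in the effect size. The information lost by conditioning in fixed strata is also the subject of the preprint arXiv:2612.40759. Grünwald et al. (2024b) identify the best growth under a known assignment law with a mutual information. These works take the design as given. Water-filling is due to Shannon (1949), and our use of a least favorable Gaussian prior follows Pinsker (1980).

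## 2 Theoretical Results

### 2.1 Setup

The null hypothesis is $\mathbf p_T=\mathbf p_C$, with no other restriction. It contains every deterministic response vector. A p-value is therefore *exact* if and only if $\mathbb P(P(\mathbf W,\mathbf y)\le\alpha)\le\alpha$ for all $\alpha$ and all fixed $\mathbf y$. Likewise, an *e-value* is a function $e\ge0$ with $\mathbb E[e(\mathbf W,\mathbf y)]\le1$ for all $\mathbf y$. Both may use the covariates in any way.

With $\mathbf W'$ an independent copy of $\mathbf W$, the one-sided exact CMH test and its e-value are

$$P_{CMH}=\mathbb P\big(\mathbf W'^\top\mathbf Y\ge\mathbf W^\top\mathbf Y\mid\mathbf W,\mathbf Y\big),\qquad e_{CMH}=\frac{\exp(\beta\mathbf W^\top\mathbf Y)}{\mathbb E[\exp(\beta\mathbf W'^\top\mathbf Y)\mid\mathbf Y]}.$$

A model is used only to evaluate power. For a given $\beta>0$ and unknown $\boldsymbol\theta\in\mathbb R^n$,

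$$\mathbb P(Y_i=1\mid\mathbf W)=\operatorname{expit}(\theta_i+\beta W_i).\tag{1}$$

Let $v_i=(p_{T,i}+p_{C,i})/2$ and $\eta_i=(p_{T,i}-p_{C,i})/2$. The map $\theta_i\mapsto v_i$ is one-to-one, so we index the model by the *baseline* $\mathbf v\in(0,1)^n$. Define

$$c_i=\frac{\eta_i}{v_i(1-v_i)},\quad \rho_i^2=c_i\eta_i,\quad u_i=\frac12\log\frac{1-p_{C,i}}{1-p_{T,i}},\quad \rho=\tanh\frac\beta2,\quad\gamma=\frac{1-\rho^2}4 .$$

Here $\rho_i$ is the correlation between $W_i$ and $Y_i$. Let $Q_{\mathbf v}$ be the law of independent Bernoulli$(v_i)$ variables. Section A.1 shows that

$$\frac{\mathbb P_{\mathbf v}(\mathbf y\mid\mathbf w)}{Q_{\mathbf v}(\mathbf y)}=\prod_i(1+w_it_i),\qquad t_i=c_i(y_i-v_i)=\tanh(\beta y_i-u_i),\tag{2}$$

$$0<u_i<\beta,\qquad c_i\le2\rho,\qquad\rho_i\le\rho,\qquad\tanh\beta\le du_i/dv_i\le\sinh\beta.\tag{3}$$

Put $J(\mathbf v)=\sum_i\mathbb E_{\mathbf v}\log(1+W_it_i)$, which does not depend on the design. The regret of a design and an e-value is

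$$R(\mathbf W,e;\mathbf v)=J(\mathbf v)-\mathbb E_{\mathbf v}[\log e(\mathbf W,\mathbf Y)].\tag{4}$$

The *leak* of the design is $\Lambda(\mathbf v)=\mathrm{KL}(\mathbb P_{\mathbf v}^{\mathbf Y}\,\|\,Q_{\mathbf v})$, where $\mathbb P^{\mathbf Y}_{\mathbf v}$ is the marginal law of the responses. All proofs are in the Supporting Information.

**Proposition 1.** *(a) Every e-value is dominated by one of the form $g(\mathbf w\mid\mathbf y)/\mathbb P(\mathbf W=\mathbf w)$, where $g$ is a conditional distribution. For the latter,*

$$R=\Lambda(\mathbf v)+\mathbb E_{\mathbf v}\,\mathrm{KL}\big(\mathbb P_{\mathbf v}(\mathbf W\in\cdot\mid\mathbf Y)\,\|\,g(\cdot\mid\mathbf Y)\big).\tag{5}$$

*(b) For every e-value, $\min(1,1/e)$ is an exact p-value, and $P_{CMH}\le1/e_{CMH}$. Conversely, for every exact p-value there is an e-value with $\mathbb E_{\mathbf v}\log e\ge\mathbb E_{\mathbf v}[-\log P]-\log(2+n\rho^2)-2$ for all $\mathbf v$.*

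By part (a) the regret is nonnegative. It is zero for an oracle who knows $\mathbf v$ and assigns by independent coin flips. By part (b), all upper bounds below hold with $-\log P$ in place of $\log e$. All lower bounds do too, after subtracting $\log(2+n\rho^2)+2$.

The leak is the cost of restricting the randomization. If a block is balanced and the treatment works, the block total is less variable than under $Q_{\mathbf v}$. This carries information about the effect, but an exact test must treat $\mathbf Y$ as fixed and cannot use it.

### 2.2 Results for General Designs

The two theorems in this section place no condition on the covariates. Let $F(t)=\mathbb E\prod_i(1+tW_iW_i')$.

**Theorem 1.** *For every design and every $\mathbf v$,*

$$R(\mathbf W,e_{CMH};\mathbf v)\le\log\mathbb E\,e^{\mathbf W^\top\mathbf u}+\Lambda(\mathbf v),\qquad\Lambda(\mathbf v)\le\log F(\rho^2).\tag{6}$$

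*If $F(t_0)\le C_0$ for some $t_0>0$, then as $\beta\to0$,*

$$\Lambda(\mathbf v)=\frac14\sum_{i\ne j}(\Sigma_W^{\odot2})_{ij}\,\rho_i^2\rho_j^2+O(\beta^6),\tag{7}$$

*where the constant depends only on $t_0$ and $C_0$. A single block has $F(t)\le1/(1-t^2)$ for $0\le t<1$, and a design with blocks $I_1,\dots,I_B$ satisfies*

$$R(\mathbf W,e_{CMH};\mathbf v)\le\sinh^2\beta\sum_{b=1}^B\sum_{i\in I_b}(v_i-\bar v_b)^2-B\log(1-\rho^4).\tag{8}$$

The leak is additive over independently randomized groups, so Equation 7 can be applied group by group. It shows that the matrix $\Sigma_W^{\odot2}$, which determines the bias of the CMH variance estimator, also determines a loss that no exact test can avoid.

The next theorem is a lower bound for all designs at once.

**Theorem 2.** *Let $\boldsymbol\theta\sim N(\mathbf 0,K)$ with $\kappa=\max_iK_{ii}\le1$, and let $\nu_j$ be the eigenvalues of $\gamma K$. For every design and every e-value,*

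$$\mathbb E_{\boldsymbol\theta}R\ \ge\ \frac12\sum_j\big\{\log(1+\nu_j)-(1-\rho^2)\nu_j\big\}-C\kappa(1+\|K\|)\operatorname{tr}K,$$

*where $C$ is an absolute constant and $\|K\|$ is the operator norm.*

### 2.3 The Optimal Design

We now fix $p$ and index the subjects by the grid $\{1,\dots,N\}^p$, so that $n=N^p$. With one covariate, the index is the subject's rank. Write $i\sim j$ for grid neighbors, fix $L>0$, and set

$$\mathcal E(\mathbf v)=\sum_{i\sim j}(v_i-v_j)^2,\qquad E_n=L^2n^{1-2/p},\qquad\mathcal V_n=\{\mathbf v:\mathcal E(\mathbf v)\le E_n\}.\tag{9}$$

If $v_i=h(i/N)$, this is the discrete form of $\int\|\nabla h\|^2\le L^2$. Every Lipschitz baseline belongs to $\mathcal V_n$ for some $L$. The minimax regret is

$$R_n^*=\inf_{\mathbf W}\ \inf_e\ \sup_{\mathbf v\in\mathcal V_n}R(\mathbf W,e;\mathbf v).$$

From here on, $\beta$ is bounded and may depend on $n$. Let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$, and define

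$$\psi(r)=-\tfrac12\{r+\log(1-r)\},\qquad\Psi=\int_0^1\psi\big(\rho^2(1-z^{2/p})\big)\,dz,\qquad A=\frac{L^2\omega_p^{2/p}}{2\pi^2},$$

$$\Phi_n=\min_{k>0}\Big\{k\Psi+\frac{\rho^2}{1-\rho^2}\,A\,n\,k^{-2/p}\Big\}.\tag{10}$$

Let $k$ denote the minimizer and put $a=4\pi^2\{k/(\omega_pn)\}^{2/p}$. Since $\Psi\asymp\beta^4$, we have $k\asymp(n/\beta^2)^{p/(p+2)}$ and $\Phi_n\asymp\beta^4k$.

**Algorithm 1 (the water-filling design).** Fix $\varepsilon\in(0,1)$. Let $M=\lceil1/\varepsilon\rceil$, let $m$ be the even integer nearest to $\sqrt{\varepsilon/a}$, and let $q=m^p$. Assume $q\ge4$.

*Step 1.* Tile the grid as far as possible with cubic *cells* of side $Mm$. Split each cell into $M^p$ cubic *strata* of side $m$. Split the remaining subjects into boxes with even sides at most $m$, and randomize these as ordinary blocks.

*Step 2.* Let $\tilde a_j$ and $\boldsymbol\phi_j$ be the eigenvalues and orthonormal eigenvectors of the form $\mathcal E$ on $\{1,\dots,M\}^p$, with $\boldsymbol\phi_0$ constant. Put

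$$s_j=\min(1,\tilde a_j/\varepsilon),\qquad r_j=\rho^2(1-s_j),\qquad\lambda_j=\frac{s_j}{1-r_j}\in[0,1].\tag{11}$$

Independently in each cell, draw $\mathbf G\sim N(\mathbf 0,\sum_j\lambda_j\boldsymbol\phi_j\boldsymbol\phi_j^\top)$, with one entry per stratum. Let $\mathbf G'=\mathbf G$ if $\max_l|G_l|\le\sqrt q/2$, and $\mathbf G'=\mathbf 0$ otherwise.

*Step 3.* In each cell, draw $U$ uniformly on $[0,1]$ and let $S_l=\frac{\sqrt q}2\sum_{l'\le l}G'_{l'}$. Set $D_l=2(\lfloor S_l+U\rfloor-\lfloor S_{l-1}+U\rfloor)$. In stratum $l$, treat a uniformly chosen set of $(q+D_l)/2$ subjects.

The rounding satisfies $|D_l-\sqrt q\,G_l'|\le2$ and $\mathbb E[\mathbf D\mid\mathbf G]=\sqrt q\,\mathbf G'$. Since $\lambda_0=0$, the two arms have equal sizes in every cell. The design balances smooth patterns tightly, intermediate patterns partly, and rough patterns not at all.

**Theorem 3.** *(a) If $\beta n^{1/p}\to\infty$, then $R_n^*/\Phi_n\to1$. The water-filling design, with $\varepsilon\to0$ slowly enough and a suitable test, attains this value. If also $\beta\to0$, it does so with the CMH test.*

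*(b) If $\beta n^{1/p}$ is bounded, then $R_n^*\asymp\beta^2n^{1-2/p}$, and pairwise matching of neighbors with the CMH test attains this rate.*

Part (a) covers every fixed odds ratio. In that case $\Phi_n\asymp n^{p/(p+2)}$, so Proposition 1 gives the same constant for p-values. The same holds whenever $\Phi_n/\log(2+n\beta^2)\to\infty$.

The name of the design comes from the saddle point. Balancing a direction lowers the variance of $\mathbf Y$ along it, and uncertainty about the baseline raises it. Under the least favorable prior, Equation 11 makes the two changes cancel asymptotically in every direction.

### 2.4 Results for Blocking Designs

**Theorem 4.** *Suppose that $\beta\to0$ and $\beta n^{1/p}\to\infty$. Take any blocking design with $B$ blocks, of any shapes and any even sizes, and any e-value. Let $\bar R=\sup_{\mathcal V_n}R$.*

*(a) If $B=O(n^{p/(p+2)})$, which includes BCRD, then $\bar R$ is at least of order $\beta^2n^{p/(p+2)}$.*

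*(b) If $B/n^{p/(p+2)}\to\infty$, then*

$$\bar R\ge(1-o(1))\Big\{\frac{\rho^4}4B+\rho^2A\,n\,B^{-2/p}\Big\}.\tag{12}$$

*(c) In all cases, $\liminf\bar R/R_n^*\ge\{(p+2)(p+4)/8\}^{2/(p+2)}$.*

The factor in (c) is $1.52$, $1.73$ and $1.80$ for $p=1,2,3$. By Equation 8, cubic blocks with the CMH test attain Equation 12 up to a constant. This proves the U-shape for the regret, and shows that the best block size is of order $(\beta n^{1/p})^{2p/(p+2)}$.

For every $\beta$, pairwise matching has worst-case regret at least $n\rho^4/4$ (Section A.6). It is therefore rate-optimal exactly when $\beta=O(n^{-1/p})$, that is, when the effect is no larger in order than the baseline difference between neighbors.

Under local alternatives $\beta\asymp n^{-1/2}$, the best block size is of order $n^{1/3}$ for one covariate, whereas pairs are rate-optimal for two or more. This agrees with the simulations of Azriel et al. (2026b), in which the U-shape is clearest for $p=1$.

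## 3 Discussion

We have determined the trade-off between balance and randomness for exact tests of a common odds ratio. It follows from validity under the null and power under the alternative, with no separate robustness parameter. For small effects and success probabilities near one half, each block costs about $\rho^4/4$ units of evidence, and each subject supplies about $\rho^2/2$.

Balance is thus cheap. This is why a good design with the unadjusted CMH test beats BCRD with any adjustment. Balance is not free, however, and the optimum balances many directions partially, which fixed blocks cannot do.

The results have limits. The regret is of smaller order than the total evidence. It concerns expected log e-values and power integrated over levels, and we do not claim an expansion of the power at a single fixed $\alpha$. Under local alternatives the lower bounds are informative only for e-values. Theorems 3 and 4 assume a grid and one derivative, and Algorithm 1 needs planning values of $\beta$ and $L$. Exact constants for irregular covariates and smoother baselines remain open.

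---

# Supporting Information

## A Proofs

Below, $H$ denotes entropy, $I$ mutual information, and $H_2$ the binary entropy function, all in natural units.

### A.1 Preliminaries and Proof of Proposition 1

We drop the index $i$. The likelihood ratio of one subject is $1+w\eta/v$ at $y=1$ and $1-w\eta/(1-v)$ at $y=0$. Moreover, $\operatorname{artanh}(\eta/v)=\frac12\log(p_T/p_C)=\beta-u$ and $\operatorname{artanh}\{\eta/(1-v)\}=u$. This proves Equation 2 and $0<u<\beta$.

By concavity, $c=\tanh(\beta-u)+\tanh u$ lies in $[\tanh\beta,2\rho]$. Hence $c\eta=c^2v(1-v)\le\rho^2$. Differentiation gives $du/d\theta=\eta$ and $dv/d\theta=v(1-v)(1-c\eta)\le1/4$. So $du/dv=c/(1-c\eta)$, which completes Equation 3 because $2\rho/(1-\rho^2)=\sinh\beta$.

In particular $u$, $c$ and $\eta$ extend continuously to $v\in[0,1]$. Since $v-1/2$ and $u-\beta/2$ are odd in $\theta$,

$$v=\tfrac12+\gamma\theta+O(|\theta|^3),\qquad u=\tfrac\beta2+\tfrac\rho2\theta+O(\beta|\theta|^3),\tag{13}$$

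with absolute constants.

If $\mathbf W$ is uniform over sign vectors with a given sum, then for all $\mathbf z$,

$$\log\mathbb E\exp\{\mathbf z^\top(\mathbf W-\mathbb E\mathbf W)\}\le\sum_i(z_i-\bar z)^2.\tag{14}$$

To see this, center $\mathbf z$ and separate its positive and negative parts by the Cauchy–Schwarz inequality. The $W_i$ are negatively associated (Joag-Dev and Proschan, 1983), so each of the two expectations is at most its value under independence. Hoeffding's lemma then applies.

*Proof of Proposition 1.* For each $\mathbf y$, the numbers $e(\mathbf w,\mathbf y)\mathbb P(\mathbf W=\mathbf w)$ sum to at most one, so they can be increased to a distribution $g$. Bayes' rule gives

$$\log\frac{\mathbb P_{\mathbf v}(\mathbf y\mid\mathbf w)}{Q_{\mathbf v}(\mathbf y)}-\log\frac{g(\mathbf w\mid\mathbf y)}{\mathbb P(\mathbf W=\mathbf w)}=\log\frac{\mathbb P_{\mathbf v}(\mathbf y)}{Q_{\mathbf v}(\mathbf y)}+\log\frac{\mathbb P_{\mathbf v}(\mathbf w\mid\mathbf y)}{g(\mathbf w\mid\mathbf y)}.$$

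Taking expectations proves (a).

The first two claims in (b) are Markov's inequality. For the converse, let $\delta=1/(2+n\rho^2)$. Then $e=\delta P^{\delta-1}$ is an e-value (Vovk and Wang, 2021), and

$$(1-\delta)\,\mathbb E[-\log P]=\mathbb E\log e+\log(1/\delta).$$

Now $\mathbb E\log e\le J\le\sum_i\mathbb E[W_it_i]\le n\rho^2$, so the right side is at most $1+2n\rho^2$. Hence $\delta\,\mathbb E[-\log P]\le2$, and the claim follows. ∎

### A.2 Proof of Theorem 1

By Equation 2, $\mathbb P_{\mathbf v}(\mathbf w\mid\mathbf y)\propto\mathbb P(\mathbf W=\mathbf w)\exp(\beta\mathbf w^\top\mathbf y-\mathbf w^\top\mathbf u)$. For $e_{CMH}$, the last term of Equation 5 is therefore

$$\mathbb E\log\mathbb E[e^{\mathbf W^\top\mathbf u}\mid\mathbf Y]-\mathbb E[\mathbf W^\top\mathbf u]\le\log\mathbb E\,e^{(\mathbf W-\mathbb E\mathbf W)^\top\mathbf u}\tag{15}$$

by Jensen's inequality. This step does not require $\mathbb E\mathbf W=\mathbf 0$.

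Let $f_S=\mathbb E\prod_{i\in S}W_i$, so that $F(t)=\sum_St^{|S|}f_S^2$. The likelihood ratio of the responses is

$$\ell=\mathbb P^{\mathbf Y}_{\mathbf v}/Q_{\mathbf v}=\sum_Sf_S\prod_{i\in S}t_i.$$

Under $Q_{\mathbf v}$ the $t_i$ are independent, with mean zero and variance $\rho_i^2$. Thus

$$\Lambda\le\log\mathbb E_Q\ell^2=\log\sum_Sf_S^2\prod_{i\in S}\rho_i^2\le\log F(\rho^2),$$

which proves Equation 6.

For all $z\ge0$ we have $|z\log z-z+1-\frac12(z-1)^2|\le\frac12|z-1|^3$. It follows that

$$\big|\Lambda-\tfrac12\mathbb E_Q(\ell-1)^2\big|\le\tfrac12\mathbb E_Q|\ell-1|^3.$$

In $\frac12\mathbb E_Q(\ell-1)^2$, sets of size one contribute zero. Sets of size two give the main term of Equation 7. Larger sets contribute at most $C_0(\rho^2/t_0)^3$ once $\rho^2\le t_0$.

It remains to bound the third moment. The function $(\ell-1)^4$ is convex in each $t_i$, and $|t_i|\le\beta$. Its mean can only increase if the $t_i$ are replaced by independent symmetric variables $\pm\beta$. For independent symmetric signs $\epsilon_i$, the $(2,4)$-hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\|\sum_Sz_S\prod_{i\in S}\epsilon_i\|_4^2\le\sum_S3^{|S|}z_S^2$. Hence $\|\ell-1\|_4^2\le C_0(3\beta^2/t_0)^2$ when $3\beta^2\le t_0$. This proves Equation 7.

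In a block of size $2h$, $f_S$ vanishes for odd $|S|$, and $|f_S|=\binom hj/\binom{2h}{2j}$ for $|S|=2j$. By Vandermonde's identity, $\sum_{|S|=2j}f_S^2=\binom hj^2/\binom{2h}{2j}\le1$. So $F(t)\le1/(1-t^2)$. Since $F$ is multiplicative over blocks, Equations 3, 6 and 14 give Equation 8. ∎

### A.3 Proof of Theorem 2

Let $\boldsymbol\theta$ have a prior $\Pi$ and be independent of $\mathbf W$. Under the joint law, $\mathbb E\log e\le I(\mathbf W;\mathbf Y)$, because the best $g$ in Proposition 1 is the conditional law of $\mathbf W$ given $\mathbf Y$. So the average regret is at least

$$\mathcal B(\Pi):=\mathbb EJ-I(\mathbf W;\mathbf Y).$$

We have $\mathbb EJ=\sum_i\mathbb EH_2(v_i)-H(\mathbf Y\mid\mathbf W,\boldsymbol\theta)$ and

$$I(\mathbf W;\mathbf Y)=H(\mathbf Y)-H(\mathbf Y\mid\mathbf W,\boldsymbol\theta)-I(\boldsymbol\theta;\mathbf Y\mid\mathbf W).$$

Since $H(\mathbf Y)\le n\log2$,

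$$\mathcal B(\Pi)\ge I(\boldsymbol\theta;\mathbf Y\mid\mathbf W)-\sum_i\mathbb E[\log2-H_2(v_i)].\tag{16}$$

Now take $\Pi=N(\mathbf 0,K)$. The inequality $\log2-H_2(\frac12+z)\le2z^2+4z^4$ and Equation 13 bound the sum in Equation 16 by $(2\gamma^2+C\kappa)\operatorname{tr}K$. Note that $2\gamma^2\operatorname{tr}K=\frac12(1-\rho^2)\sum_j\nu_j$.

For the information term, fix $\mathbf W=\mathbf w$. Let $h_i(\theta)=\operatorname{expit}(\theta+\beta w_i)$ and $d_i=\mathbb Eh_i'(\theta_i)=\gamma+O(\kappa)$. With $\Delta=\operatorname{diag}(d_i)$, write $\mathbf Y=\mathbb E\mathbf Y+\Delta\boldsymbol\theta+\boldsymbol\zeta$, where

$$\zeta_i=\{Y_i-h_i(\theta_i)\}+\{h_i(\theta_i)-\mathbb Eh_i(\theta_i)-d_i\theta_i\}.$$

Gaussian integration by parts shows that $\boldsymbol\zeta$ is uncorrelated with $\boldsymbol\theta$. Its two parts are also uncorrelated. The first has covariance $\Delta$, since $h_i'=h_i(1-h_i)$. By the Gaussian Poincaré inequality, the covariance of the second has norm at most $\|K\|\max_i\operatorname{Var}h_i'(\theta_i)\le\kappa\|K\|$. Therefore

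$$\Delta\operatorname{Cov}(\boldsymbol\zeta)^{-1}\Delta\succeq\gamma'\mathbf I,\qquad\gamma'=\max\{0,\gamma-C\kappa(1+\|K\|)\}.$$

Write $\boldsymbol\theta=K^{1/2}\mathbf Z$ with $\mathbf Z$ standard normal. The best linear predictor of $\mathbf Z$ from $\mathbf Y$ has error covariance at most $(\mathbf I+\gamma'K)^{-1}$. The normal law maximizes entropy for a given covariance, so

$$I(\boldsymbol\theta;\mathbf Y\mid\mathbf W=\mathbf w)\ge\tfrac12\log\det(\mathbf I+\gamma'K)\ge\tfrac12\sum_j\log(1+\nu_j)-\tfrac12(\gamma-\gamma')\operatorname{tr}K.$$

Substitution in Equation 16 proves the theorem. ∎

We will also need to restrict priors to $\mathcal V_n$. Let $\delta=\Pi(\mathbf v\notin\mathcal V_n)$. Conditioning on the indicator of this event raises $I(\mathbf W;\mathbf Y)$ by at most $H_2(\delta)$, and $J\le n$. Using the prior conditioned on $\mathcal V_n$, we obtain

$$\sup_{\mathcal V_n}R\ge\mathcal B(\Pi)-n\delta-H_2(\delta).\tag{17}$$

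### A.4 Proof of Theorem 3(a): Lower Bound

On $\{1,\dots,N\}^p$, the form $\mathcal E$ has eigenvalues $a_j=\sum_{l=1}^p4\sin^2(\pi j_l/2N)$ for $j\in\{0,\dots,N-1\}^p$. Its orthonormal eigenvectors are products of cosines, with squared entries at most $2^p/n$. Counting lattice points gives the following fact.

**(W)** If $a\to0$ and $N\sqrt a\to\infty$, the number of eigenvalues at most $a$ is asymptotic to $\omega_p(N\sqrt a/2\pi)^p$. The empirical law of their ratios to $a$ tends to the law of $U^{2/p}$, with $U$ uniform on $[0,1]$.

For the $a$ of Section 2.3 this number is asymptotic to $k$. Also $k=o(n)$, and $k$ is at least of order $n^{p/(p+2)}$. The functions to which we apply (W) are uniformly Lipschitz after division by the appropriate power of $\rho$, so $\beta$ may vary with $n$.

Put

$$\mu=\frac{\rho^2}{2\gamma a},\qquad r(s)=\rho^2(1-s)_+,\qquad\nu(s)=\frac{r(s)}{1-r(s)}.$$

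The second term of Equation 10 equals $\mu E_n$. The first-order condition for $k$ and an integration by parts give

$$\mu E_n=\frac p2k\Psi,\qquad\Phi_n=\Big(1+\frac p2\Big)k\Psi,\qquad p\Psi=\rho^2\int_0^1z^{2/p}\nu(z^{2/p})\,dz.\tag{18}$$

Fix $\varepsilon\in(0,1)$ and let $a'=(1-\varepsilon)a$. Let $\gamma K$ have the cosine eigenvectors and the eigenvalues $\nu_j=\nu(a_j/a')$. Then $\|K\|=O(\rho^2)$, $\operatorname{tr}K=O(\rho^2k)$, and $\kappa=O(\rho^2k/n)=O(n^{-2/(p+2)})$. The error term in Theorem 2 is $O(\rho^4k^2/n)=o(\Phi_n)$.

For $s\le1$,

$$\tfrac12\{\log(1+\nu(s))-(1-\rho^2)\nu(s)\}=\psi(r(s))+\tfrac12\rho^2s\,\nu(s).$$

By (W), Equation 18 and Section A.3, every design has $\mathcal B(\Pi)\ge\{(1-\varepsilon)^{p/2}-o(1)\}\Phi_n$.

Similarly, $\gamma^2\,\mathbb E\mathcal E(\boldsymbol\theta)=\gamma\sum_ja_j\nu_j\sim(1-\varepsilon)^{1+p/2}E_n$. The variable $\mathcal E(\boldsymbol\theta)$ is a weighted sum of independent $\chi_1^2$ variables, and each weight is an $O(1/k)$ share of the total. It exceeds $1+\varepsilon$ times its mean with probability exponentially small in $k$.

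Moreover, $\max_i|\theta_i|\le\kappa^{1/4}$ except with probability at most $2n\exp(-\kappa^{-1/2}/2)$. On that event $\mathcal E(\mathbf v)\le(1+o(1))\gamma^2\mathcal E(\boldsymbol\theta)$. So $\delta$ in Equation 17 is smaller than any power of $1/n$, while $\Phi_n\ge n^{-4}$ for large $n$. Letting $\varepsilon\to0$ gives $\liminf R_n^*/\Phi_n\ge1$. ∎

### A.5 Proof of Theorem 3(a): Upper Bound

Fix $\varepsilon$, so that $M$ is fixed, $q\to\infty$ and $m^2\sim\varepsilon/a$. By passing to subsequences, we may assume that $\beta$ converges. We multiply e-values across cells and leftover blocks, so the regrets add.

We will prove that, uniformly over the baselines $\mathbf v$ of one cell,

$$R_{\rm cell}\le(1+o(1))\sum_j\psi(r_j)+(1+C\varepsilon)\,\mu\,\mathcal E(\mathbf v).\tag{19}$$

Here $\mathcal E$ counts only edges inside the cell, and $C$ does not depend on $\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$.

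**Two inequalities.** For a vector $\mathbf z$ on a cell, with stratum means $\bar{\mathbf z}=(\bar z_l)$,

$$\sum_l\sum_{i\in l}(z_i-\bar z_l)^2\le\frac{m^2}4\mathcal E(\mathbf z),\qquad q\sum_js_j(\boldsymbol\phi_j^\top\bar{\mathbf z})^2\le\frac{m^2}\varepsilon\mathcal E(\mathbf z).\tag{20}$$

The first holds because a box with sides at most $m$ has smallest positive eigenvalue at least $4/m^2$. For the second, write the difference between two adjacent stratum means as an average of $q$ telescoping sums along straight paths of length $m$. Each edge lies on at most $m$ such paths. The Cauchy–Schwarz inequality gives $q\sum_{l\sim l'}(\bar z_l-\bar z_{l'})^2\le m^2\mathcal E(\mathbf z)$, and $s_j\le\tilde a_j/\varepsilon$.

**Equation 19 suffices.** The leftover subjects fit in $O((N/m)^{p-1})=o(k)$ blocks. By Equation 8 and the same eigenvalue bound, each has CMH regret at most $O(\rho^4)$ plus $C\varepsilon\mu$ times its own $\mathcal E$.

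There are at most $n/(Mm)^p$ cells. Applying (W) to $\{1,\dots,M\}^p$ shows that $\sum_j\psi(r_j)\sim\omega_p(M\sqrt\varepsilon/2\pi)^p\Psi$ as $\varepsilon\to0$. On $\mathcal V_n$ the total regret is therefore at most $k\Psi+\mu E_n=\Phi_n$, times a factor that tends to one as $n\to\infty$ and then $\varepsilon\to0$. A diagonal argument lets $\varepsilon\to0$ with $n$.

**Case 1: $\beta\to0$.** We use $e_{CMH}$, which factorizes over cells and blocks. Decompose

$$\mathbf W^\top\mathbf u=\sqrt q\,\bar{\mathbf u}^\top\mathbf G'+\bar{\mathbf u}^\top(\mathbf D-\sqrt q\,\mathbf G')+\sum_l\sum_{i\in l}W_i(u_i-\bar u_l).$$

We bound the log moment generating function from the last term to the first.

- Given $(\mathbf G,\mathbf D)$, the last term contributes at most $m^2\mathcal E(\mathbf u)/4$, by Equations 14 and 20.
- Given $\mathbf G$, the vector $\mathbf D-\sqrt q\,\mathbf G'$ is bounded, has mean zero, and is orthogonal to $\boldsymbol\phi_0$. By Hoeffding's lemma and Equation 20, the middle term contributes $O(m^2\mathcal E(\mathbf u)/q)$.
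- By symmetry, $\mathbb Ee^{\mathbf z^\top\mathbf G'}=\mathbb E\cosh(\mathbf z^\top\mathbf G')\le\mathbb E\cosh(\mathbf z^\top\mathbf G)$. Since $\lambda_j\le s_j/(1-\rho^2)$, the first term contributes at most $m^2\mathcal E(\mathbf u)/\{2\varepsilon(1-\rho^2)\}$.

Now $\mathcal E(\mathbf u)\le\sinh^2\beta\,\mathcal E(\mathbf v)$ and $\sinh^2\beta\sim4\rho^2$. The total is thus at most $(1+C\varepsilon)\mu\mathcal E(\mathbf v)$ for large $n$.

To use Equation 7 we must bound $F$. Let $F_d$ be the function $F$ for a stratum with sum $d$. Then $F_d(t)=\sum_ht^hb_h^2/\binom qh$, where $b_h$ is the coefficient of $z^h$ in $\prod_i(1+w_iz)$ for any $\mathbf w$ with sum $d$.

For complex $z$, this product has modulus at most $\exp(|d||z|+q|z|^2/2)$. Cauchy's estimate at radius $\sqrt{h/q}$ and the bound $\binom qh\ge(q/h)^h$ give

$$b_h^2\Big/\binom qh\le\exp\big(2|d|\sqrt{h/q}+h\big)\le\exp\{d^2/(8q)+9h\}.$$

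So $F_d(e^{-10})\le2e^{d^2/(8q)}$. Applying Jensen's inequality to each $f_S^2$,

$$F(e^{-10})\le\mathbb E\prod_lF_{D_l}(e^{-10})=O\big(\mathbb Ee^{\|\mathbf G\|^2/4}\big)=O(1).$$

The off-diagonal entries of $\Sigma_W$ are $\mathbb E[D_lD_{l'}]/q^2$ across strata and $(\mathbb ED_l^2-q)/\{q(q-1)\}$ within a stratum. Their squares sum to $\sum_j(1-\lambda_j)^2+o(1)$. Equation 7 yields

$$\Lambda\le\frac{\rho^4}4\Big\{\sum_j(1-s_j)^2+o(1)\Big\}=(1+o(1))\sum_j\psi(r_j).$$

With Equation 6, this proves Equation 19.

**Case 2: $\beta$ has a positive limit.** We use one e-value within strata and another for the stratum imbalances. Let $e_1$ be the product over strata of the CMH e-values computed conditionally on $D_l$.

Let $\hat c$ and $\hat x$ be the values of $c$ and $c\eta$ when $v$ equals the mean response of the cell. For $j\ne0$, put $\xi_j=\boldsymbol\phi_j^\top\mathbf G$, $T_j=\sqrt q\,\boldsymbol\phi_j^\top\bar{\mathbf Y}$ and $V_j=\sqrt q\,\boldsymbol\phi_j^\top\bar{\mathbf v}$. Let $e_2$ be the product over $j\ne0$ of the density ratios of $N(\hat c\lambda_jT_j,\lambda_j(1-\hat x\lambda_j))$ to $N(0,\lambda_j)$ at $\xi_j$. That is,

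$$-\log e_2=\frac12\sum_{j\ne0}\Big\{\log(1-\hat x\lambda_j)+\frac{(\xi_j-\hat c\lambda_jT_j)^2}{\lambda_j(1-\hat x\lambda_j)}-\frac{\xi_j^2}{\lambda_j}\Big\}.\tag{21}$$

For fixed $\mathbf y$, we have $\mathbb E[e_1\mid\mathbf G,\mathbf D]=1$ and $\mathbb Ee_2=1$. Hence $e=\mathbb E[e_1e_2\mid\mathbf W]$, computed for each fixed $\mathbf y$, is an e-value. Since $\mathbf Y$ and $\mathbf G$ are independent given $\mathbf W$, Jensen's inequality gives $\mathbb E\log e\ge\mathbb E\log(e_1e_2)$.

Apply the identity behind Equation 5 conditionally on $\mathbf D$, and then Equations 15, 14 and 20. This gives

$$R_{\rm cell}\le\sum_l\mathbb E\log\ell_l+\mathbb E[-\log e_2]+C_1\varepsilon\mu\mathcal E(\mathbf v),\tag{22}$$

with $C_1$ free of $\varepsilon$. Here $\ell_l$ is the likelihood ratio against $Q_{\mathbf v}$ of the responses in stratum $l$, given $D_l$. By Equation 2, $\ell_l=\pi_{\mathbf t}(D_l)/\pi_{\mathbf 0}(D_l)$, where $\pi_{\mathbf t}$ is the mass function of a sum of $q$ independent signs with means $t_i$.

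We use two standard estimates. First, a sum $S$ of independent Bernoulli variables with variance $\sigma^2$ satisfies

$$\sup_h\big|\sigma\,\mathbb P(S=h)-\varphi((h-\mathbb ES)/\sigma)\big|\le C/\sigma,$$

where $\varphi$ is the standard normal density (see Pitman, 1997). Second, $\pi_{\mathbf 0}(d)\ge e^{-d^2/q}/\sqrt{2q}$ on its support, which follows from Cover and Thomas (2006, Lemma 17.5.1). Since $|t_i|\le\tanh\beta$, these imply

$$\log\ell_l\le O(1)+D_l^2/q.\tag{23}$$

By Equation 14, the variables $T_j-V_j$ have uniformly bounded fourth moments. Equation 11 gives $\lambda_j/(1-\rho^2\lambda_j)=s_j/(1-\rho^2)$. So for any $0\le c\le2\rho$ and $0\le x\le\rho^2$, Equation 20 yields

$$\sum_{j\ne0}\frac{c^2\lambda_jV_j^2}{2(1-x\lambda_j)}\le\frac{2\rho^2}{1-\rho^2}\sum_{j\ne0}s_jV_j^2\le(1+o(1))\mu\mathcal E(\mathbf v).\tag{24}$$

Take $C=C_1+1$. It is enough to verify Equation 19 along an arbitrary sequence of baselines. Passing to a subsequence, $z=m^2\mathcal E(\mathbf v)$ either diverges or is bounded.

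Suppose that $z\to\infty$. Then $V_j=O(\sqrt z)$, and Equations 21–24 give

$$R_{\rm cell}\le O(\sqrt z)+(1+C_1\varepsilon+o(1))\mu\mathcal E(\mathbf v).$$

Equation 19 follows because $\mu\mathcal E(\mathbf v)\asymp z$.

Suppose instead that $z$ is bounded. The squared deviations of the $v_i$ from their cell mean then have a bounded sum. Pass to a subsequence along which this mean tends to some $v\in[0,1]$ and the $V_j$ converge. Let $c$, $\eta$ and $x=c\eta$ be the limiting values at $v$.

For every continuous function $h$, we have $q^{-1}\sum_{i\in l}h(v_i)\to h(v)$. By Equation 14, also $q^{-1/2}\sum_{i\in l}W_ih(v_i)=h(v)G_l+o_P(1)$. Given $\mathbf W$, the variables $Y_i-v_i$ are independent, with means $W_i\eta_i$ and variances $v_i(1-v_i)-\eta_i^2+W_i\eta_i(1-2v_i)$.

It follows that $\hat c\to c$, $\hat x\to x$ and $q^{-1}\sum_{i\in l}t_i^2\to x$ in probability. By the conditional central limit theorem, both $q^{-1/2}\sum_{i\in l}t_i$ and $\hat c\,q^{-1/2}\sum_{i\in l}(Y_i-v_i)$ converge in law, jointly with $\mathbf G$, to

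$$xG_l+\sqrt{x(1-x)}\,Z_l,$$

where the $Z_l$ are independent standard normals, independent of $\mathbf G$.

The local limit estimate now shows that $\log\ell_l$ converges in law to

$$-\frac12\log(1-x)-\frac{\{(1-x)G_l-\sqrt{x(1-x)}\,Z_l\}^2}{2(1-x)}+\frac{G_l^2}2 .$$

This has mean $\psi(x)+x\,\mathbb EG_l^2/2$. The bound in Equation 23 is uniformly integrable, so Fatou's lemma gives

$$\sum_l\mathbb E\log\ell_l\le\sum_j\{\psi(x)+x\lambda_j/2\}+o(1).$$

The terms of Equation 21 are uniformly integrable, and

$$\mathbb E(\xi_j-\hat c\lambda_jT_j)^2=\lambda_j(1-x\lambda_j)^2+\lambda_j^2x(1-x)+c^2\lambda_j^2V_j^2+o(1).$$

Adding the two contributions and simplifying,

$$\sum_l\mathbb E\log\ell_l+\mathbb E[-\log e_2]\le\sum_j\psi\Big(\frac{x(1-\lambda_j)}{1-x\lambda_j}\Big)+\sum_{j\ne0}\frac{c^2\lambda_jV_j^2}{2(1-x\lambda_j)}+o(1).$$

The argument of $\psi$ is nondecreasing in $x$ and equals $r_j$ at $x=\rho^2$. Equations 22 and 24 now give Equation 19. ∎

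### A.6 Proof of Theorem 3(b)

For pairs of neighbors, Equation 8 bounds the regret by $O(\beta^2E_n+n\beta^4)=O(\beta^2n^{1-2/p})$.

For the lower bound, let $v_i=\frac12\pm d$ independently with equal probabilities, where $4pnd^2=E_n$. Then $\mathbf v\in\mathcal V_n$ for large $n$. After averaging over $\mathbf v$, the $Y_i$ are independent given $\mathbf W$, and the law of $Y_i$ depends only on $W_i$. Hence $I(\mathbf W;\mathbf Y)\le\sum_iI(W_i;Y_i)$.

Since $\mathbb EJ=\sum_iI(W_i;Y_i,v_i)$ and $\mathbb E[W_i\mid Y_i,v_i]=t_i$, Pinsker's inequality gives

$$\mathcal B(\Pi)\ge\sum_iI(W_i;v_i\mid Y_i)\ge\frac12\sum_i\mathbb E\operatorname{Var}(t_i\mid Y_i).$$

Given $Y_i$, the two values of $v_i$ have probabilities $\frac12\pm d$. By Equations 2 and 3, the corresponding values of $t_i$ differ by order $\beta d$. The bound is therefore of order $n\beta^2d^2\asymp\beta^2n^{1-2/p}$. ∎

Finally, at $v_i\equiv\frac12$ the two responses in a pair agree with probability $(1-\rho^2)/2$. By Pinsker's inequality each pair leaks at least $\rho^4/2$. This gives the bound $n\rho^4/4$ used in Section 2.4.

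### A.7 Proof of Theorem 4

We have $J(\mathbf v)=\Lambda(\mathbf v)+I_{\mathbf v}(\mathbf W;\mathbf Y)$, and $\mathbf W$ is independent of $\boldsymbol\theta$. The chain rule gives

$$\mathcal B(\Pi)=\mathbb E\Lambda(\mathbf v)+I(\mathbf W;\boldsymbol\theta\mid\mathbf Y).\tag{25}$$

**The leak.** In a block of size $h$, $\sum_{i\ne j}(\Sigma_W)_{ij}^2=h/(h-1)\ge1$. Also $\rho_i/\rho\to1$ as $\theta_i\to0$, uniformly in small $\beta$. Apply Equation 7 to each block. For every centered Gaussian prior with $\kappa\to0$, including $\boldsymbol\theta=\mathbf 0$,

$$\mathbb E\Lambda\ge(1-o(1))B\rho^4/4.\tag{26}$$

If $B/k\to\infty$, the second term of Equation 12 is negligible, and (b) follows. By passing to subsequences, we may now assume $B=O(k)$.

**The information term.** Generate $\mathbf W$ by drawing a uniform perfect matching $\mathcal M$ within the blocks and orienting each pair by a fair coin. Given $\mathbf W$, the matching is independent of $(\boldsymbol\theta,\mathbf Y)$. Therefore

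$$I(\mathbf W;\boldsymbol\theta\mid\mathbf Y)=I(\mathbf W,\mathcal M;\boldsymbol\theta\mid\mathbf Y)\ge I(\mathbf W;\boldsymbol\theta\mid\mathbf Y,\mathcal M).$$

Given $(\boldsymbol\theta,\mathbf Y,\mathcal M)$, the orientations are independent, with means $\tanh\{\beta(Y_i-Y_j)-(u_i-u_j)\}$. These arguments lie in $(-2\beta,2\beta)$. Apply the chain rule over pairs and Pinsker's inequality, and note that further conditioning on $\mathbf W$ only lowers expected conditional variances. This gives

$$I(\mathbf W;\boldsymbol\theta\mid\mathbf Y)\ge\frac1{2\cosh^4(2\beta)}\,\mathbb E\sum_{\{i,j\}\in\mathcal M}(z_i-z_j)^2,\qquad\mathbf z=\mathbf u-\mathbb E[\mathbf u\mid\mathbf W,\mathbf Y].$$

Given $\mathbf W$, the matching pairs treated and control subjects uniformly within each block. Let $z_T$ and $z_C$ be the sums of $\mathbf z$ over the two arms of a block of size $h$. The block's average contribution is $\sum z_i^2-4z_Tz_C/h$, which is at least $\sum z_i^2-(z_T+z_C)^2/h$. If $\mathsf P$ is the projection that removes block means, then

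$$I(\mathbf W;\boldsymbol\theta\mid\mathbf Y)\ge\big(\tfrac12-o(1)\big)\,\mathbb E\|\mathsf P\mathbf z\|^2.\tag{27}$$

**The prior.** Fix $\varepsilon>0$. Put $d=\lceil n^{p/(p+2)}\rceil$ in case (a) and $d=\lceil\varepsilon B\rceil$ in case (b). Let $a_*$ be the $(B+d)$th smallest eigenvalue of $\mathcal E$. By (W), $2E_n/a_*\sim An(B+d)^{-2/p}$.

The span of the first $B+d$ eigenvectors contains $d$ orthonormal vectors $\mathbf b_1,\dots,\mathbf b_d$ that are orthogonal to all block indicators. With $Z_l$ independent standard normals, let

$$\boldsymbol\theta=\sqrt\nu\sum_{l=1}^dZ_l\mathbf b_l,\qquad\nu=\frac{16E_n}{(1+\varepsilon)\,d\,a_*}.$$

Then $\nu\asymp1$ in case (a) and $\nu\to0$ in case (b). In both cases $\kappa\le2^p\nu(B+d)/n\to0$. Also $\mathcal E(\mathbf v)\le\mathcal E(\boldsymbol\theta)/16\le E_n$ unless $\|\mathbf Z\|^2>(1+\varepsilon)d$. That event is exponentially unlikely in $d$, so the correction in Equation 17 is negligible.

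Given $\mathbf W$ and the other coordinates of $\mathbf Z$, the Fisher information about $Z_l$ is at most $\nu/4$. The prior information is $1$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of their sum. Every estimator of $\boldsymbol\theta$ therefore has mean squared error at least $d\nu/(1+\nu/4)$.

Since $\mathsf P\boldsymbol\theta=\boldsymbol\theta$, Equation 13 gives $\mathbb E\|\mathsf P\mathbf u-\rho\boldsymbol\theta/2\|^2=O(\beta^2\kappa^2d\nu)$. By the triangle inequality and Equation 27,

$$I(\mathbf W;\boldsymbol\theta\mid\mathbf Y)\ge(1-o(1))\frac{\rho^2}8\,\frac{d\nu}{1+\nu/4}=(1-o(1))\frac{\rho^2A\,n\,(B+d)^{-2/p}}{(1+\varepsilon)(1+\nu/4)}.$$

This proves (a). Combining it with Equations 25 and 26, and letting $\varepsilon\to0$, proves (b).

For (c), the bound in (a) divided by $\Phi_n$ diverges. As $\beta\to0$,

$$\Psi\sim\frac{\rho^4}4\int_0^1(1-z^{2/p})^2\,dz=\frac{\rho^4}4\cdot\frac8{(p+2)(p+4)}.$$

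For fixed $y>0$, the minimum over $B>0$ of $xB+yB^{-2/p}$ is proportional to $x^{2/(p+2)}$. Comparing Equations 10 and 12 gives the stated factor. ∎
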